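# GENERIC STRUCTURE OF THE ACTIVE SET FOR STATE-CONSTRAINED PARABOLIC PROBLEMS WITH TIME-DEPENDENT CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a semilinear heat equation in arbitrary dimension, steered by $m$ functions of time through fixed smooth, compactly supported profiles, with an upper bound on the state in the whole space-time cylinder. The cost contains a Tikhonov term, there are no control constraints, and the bound is a strict supersolution for the reference control. For a residual set of reference controls in $C^1$ and bounds in $C^2$, every stationary point that satisfies the standard second-order sufficient condition has the following structure. The active set consists of finitely many $C^1$ curves of nondegenerate contact points, at most $m$ of them at any time. The multiplier is unique and has a positive density along these curves. The control is piecewise $C^1$, and control and multiplier depend Lipschitz continuously on the data. For a linear equation and a convex cost, this holds for the optimal control on an open and dense set of such data. Examples show that the bound $m$ is sharp and that exceptional data must be excluded.

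## 1. Introduction

This paper is concerned with the set on which a pointwise state constraint is active. For parabolic equations, second-order sufficient conditions are usually derived without any information on this set, and the Lagrange multiplier is treated as an arbitrary Borel measure. We refer to Casas, De los Reyes and Tröltzsch [6], Krumbiegel and Rehberg [16], Casas, Mateos and Rösch [7], and Casas, Chrysafinos and Mateos [5]. De los Reyes, Merino, Rehberg and Tröltzsch [8] pointed out that applications typically offer finitely many actuators, so that the source has the form $\sum_{i=1}^m e_i(x)u_i(t)$. For such controls they obtained sufficient conditions in every dimension. They also treated constant controls by semi-infinite programming and gave elliptic examples whose active set is a point, a segment or a region.

Finer results do depend on the active set. For ordinary differential equations, Lipschitz stability is proved under independence of the active constraints [9], and the analysis of shooting methods assumes in addition finitely many junction times [2, 3]. Aronna, Bonnans and Kröner [1] assume both properties for a heat equation with finitely many integral state constraints. Merino, Neitzel and Tröltzsch [18] use structural assumptions on the active set to improve error estimates for elliptic problems with finitely many control parameters.

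In finite dimensions such assumptions are justified: generically, a minimizer of a semi-infinite program has finitely many nondegenerate active points. See Zwier [22], Günzel, Jongen and Stein [12], and the survey [14]. We know of no counterpart for time-dependent controls. Here a continuum of constraints has to be reduced at all times simultaneously, the control is not smooth, and the equation has memory. The comparison principle behind generic regularity for the scalar obstacle problem [10] is not available either.

We prove such a counterpart. The data that we perturb are the reference control $a\in C^1$ and the state bound $b\in C^2$. The equation and the profiles $e_i$ stay fixed. We call a stationary point *regular* if its active set is a finite union of curves of nondegenerate contact points, with distinct junction times and strictly positive multipliers, and if the vectors $(e_1(x),\dots,e_m(x))$ at simultaneously active points are linearly independent. Under the assumptions of Section 2.2, we obtain three results.

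First, regular points are open and dense among all stationary points when the data are allowed to vary (Theorem 2). This needs neither convexity nor a second-order condition. Second, a regular point that satisfies the second-order condition of [8] is Lipschitz stable, also under perturbations of the state bound (Theorem 3). Our main result is Theorem 4: for generic data, *every* stationary point that satisfies this condition is regular. For linear equations and convex costs, the optimal control is regular on an open and dense set of data.

We use the Goh transformation, as in [1], to pass to an obstacle problem for the primitive of the control. The central step is an induction on the approximate rank of the active constraints, in which a small exact penalty steers the solution around degenerate configurations. We also borrow the nondegeneracy argument of Caffarelli [4], the monotonicity formula of Weiss [20], and the category argument by which Pugh [19] derives his density theorem from the closing lemma.

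Our results have the following limits. We assume smooth, compactly supported profiles and a strict supersolution $b$, and we impose no control constraints. Density is proved in $C^1\times C^2$, not in finer topologies. For nonconvex problems, the second-order condition remains a hypothesis of Theorem 4.

## 2. The semilinear parabolic problem

### 2.1. Problem statement

Let $Q=\Omega\times(0,T)$, $\Gamma=\partial\Omega$ and $U=L^2(0,T;\mathbb R^m)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. For data $D=(a,b)$ we consider

$$
\textbf{(P)}\quad\begin{cases}
\displaystyle\min_{u\in U}\ J_a(u)=\int_Q L(x,t,y)\,dx\,dt+\tfrac12\|u-a\|^2\\
\text{subject to}\\
y_t-\Delta y+d(x,t,y)=e(x)\cdot u(t)\ \text{ in }Q,\\
\partial_\nu y+\sigma y=0\ \text{ on }\Gamma\times(0,T),\qquad y(\cdot,0)=y_0,\\
y\le b\ \text{ in }\bar Q.
\end{cases}
$$

The state of $u$ is denoted by $y_u$. For feasible $u$ we put
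$$G=b-y_u,\qquad S=\{G=0\},\qquad S(t)=\{x:(x,t)\in S\}.$$
The symbol $\nabla$ refers to $x$.

### 2.2. Main assumptions and the state equation

**(A.1)** (Domain and profiles) $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded smooth domain, $\sigma\ge0$ is a constant, $y_0\in C(\bar\Omega)$, and $e\in C_c^\infty(\Omega;\mathbb R^m)$.

**(A.2)** (Nonlinearities) $d\in C^\infty(\bar Q\times\mathbb R)$ and $d_y\ge0$. The functions $L,L_y,L_{yy}$ are continuous on $\bar Q\times\mathbb R$.

**(A.3)** (Strict supersolution) $D$ belongs to the open set $\mathcal D\subset C^1([0,T];\mathbb R^m)\times C^2(\bar Q)$ defined by
$$b_t-\Delta b+d(x,t,b)>e\cdot a\ \text{ in }\bar Q,\qquad \partial_\nu b+\sigma b>0\ \text{ on }\Gamma\times[0,T],\qquad b(\cdot,0)>y_0\ \text{ in }\bar\Omega.$$

For instance, (A.3) holds if $a=0$, $\sigma>0$, and $b>\max(0,\max y_0)$ is a constant with $d(\cdot,\cdot,b)>0$.

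Put $Y(t)=\int_0^tu$ and $w=y_u-e\cdot Y$. Then
$$w_t-\Delta w+d(x,t,w+e\cdot Y)=\Delta e\cdot Y,\tag{2.1}$$
with the initial and boundary conditions of $y_u$. By standard parabolic theory [17] and the implicit function theorem, $Y\mapsto w$ is of class $C^2$ from $C([0,T];\mathbb R^m)$ to $C(\bar Q)$ and bounded on bounded sets. Moreover, $w(\cdot,t)\in C^1(\bar\Omega)$ for $t>0$. Since $u\mapsto Y$ is compact, $u\mapsto y_u$ is of class $C^2$ and turns weak convergence into uniform convergence.

If $u$ is bounded in $U$, then $Y$ is bounded in $C^{1/2}$. Interior Schauder estimates for (2.1) and its $x$-derivatives then bound all $\partial_x^\alpha w$ and $\partial_x^\alpha w_t$ in a Hölder norm on compact subsets of $\Omega\times(0,T]$. In addition,
$$w_{tt}=\Delta w_t+\Delta e\cdot u-d_t-d_y\,(w_t+e\cdot u).\tag{2.2}$$
Hence $w_{tt}$ is locally bounded if $u$ is bounded, and $u\mapsto w$ is continuous from $C([0,T];\mathbb R^m)$ to $C^2_{\rm loc}(Q)$.

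For $h\in U$ and $H(t)=\int_0^th$, the linearized state is
$$z_h=e\cdot H+\zeta_H,\qquad \zeta_H(x,t)=\int_0^tK(x,t,s)\cdot H(s)\,ds.\tag{2.3}$$
Here $K(\cdot,\cdot,s)$ solves the homogeneous linearized equation with value $\Delta e-d_ye$ at time $s$. This kernel is continuous on $\bar\Omega\times\{s\le t\}$ and depends continuously on $y_u\in C(\bar Q)$. On compact subsets of $Q$, the interior estimates give $\|\zeta_H\|_{C^1}\le C\|H\|_\infty$, uniformly for $u$ in bounded sets.

### 2.3. Necessary optimality conditions

We call $(D,u,\mu)$ a *stationary triple* if $D\in\mathcal D$, $u$ is feasible, $\mu$ is a nonnegative Radon measure supported in $S$, and
$$J_a'(u)h+\langle\mu,z_h\rangle=0\quad\text{for all }h\in U.\tag{2.4}$$
Convergence of triples means norm convergence of $D$ and $u$ and weak\* convergence of $\mu$. This topology is separable and metrizable.

Define the vector measure $e_*\mu$ on $[0,T]$ by $e_*\mu(I)=\int_{\bar\Omega\times I}e\,d\mu$, and put
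$$F(s)=\int_\Omega L_y(x,s,y_u)\,e\,dx+\int_{\bar\Omega\times(s,T]}K(x,t,s)\,\big(L_y\,dx\,dt+d\mu\big).$$
By (2.3) and integration by parts, (2.4) is equivalent to
$$(u-a)'=F+e_*\mu\ \text{ in }(0,T),\qquad (u-a)(T-)=-e_*\mu(\{T\}).\tag{2.5}$$
The function $F$ is bounded, so $u$ has bounded variation.

If $\mu$ charges no slice $\bar\Omega\times\{t\}$, then $F$ is continuous. In that case, $u_k\to u$ in $U$ and $0\le\mu_k\rightharpoonup^*\mu$ imply
$$F_k(t)\to F(t),\qquad e_*\mu_k((t,T])\to e_*\mu((t,T])\quad\text{uniformly in }t.\tag{2.6}$$
Indeed, for $t_k\to t$ the integrands are bounded and converge uniformly outside any neighborhood of the slice at $t$.

**Lemma 1.** *Let $D\in\mathcal D$ and let $u$ be feasible.*

(i) *We have $S\subset\Omega\times(0,T]$. There are a smooth function $v:[0,T]\to\mathbb R^m$ with $e\cdot v>1$ on $S$ and an $h_0\in U$ with $z_{h_0}<0$ on $S$. Every local solution of* (P) *belongs to a stationary triple.*

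(ii) *For a stationary triple, $S\subset Q$ and $u(T-)=a(T)$. Thus $v$ can be chosen with compact support in $(0,T)$.*

*Proof.* (i) By (A.3), $G(\cdot,0)>0$. At a zero of $G$ on $\Gamma\times(0,T]$ we would have $0\ge\partial_\nu G=\partial_\nu b+\sigma b$, which is excluded.

Let $c_0>0$ be the minimal gap in the first inequality of (A.3). At $(x,t)\in S$ we have $\Delta G\ge0$ and $w_t=\Delta y_u-d(x,t,b)$. Hence $(b-w)_t\ge e\cdot a+c_0$ there. Since $G(x,t-\delta)\ge G(x,t)$, we obtain
$$e(x)\cdot\Big(\frac1\delta\int_{t-\delta}^tu-a(t)\Big)\ge c_0-o(1)\quad\text{as }\delta\downarrow0,\tag{2.7}$$
uniformly in $x\in S(t)$. So for every $t$ there is a vector $v_t$ with $e\cdot v_t>1$ on $S(t)$, and the same vector works for nearby times. A partition of unity gives $v$, with $v(0)=0$.

For $H=-\exp(\gamma t)v$, formula (2.3) yields $z_h\le-\exp(\gamma t)(1-C/\gamma)$ on $S$. A large $\gamma$ gives $h_0$. Then $y_u+\varepsilon z_{h_0}<b$ on $\bar Q$ for small $\varepsilon>0$. This is the linearized Slater condition, under which local solutions have a multiplier [21].

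(ii) Let $p=(u-a)(T-)$. By (2.7), $e\cdot p\ge c_0$ on $S(T)$. Then (2.5) gives $|p|^2\le0$. Hence $p=0$ and $S(T)=\emptyset$. ∎

**Definition 1.** A stationary triple is *regular* if the following conditions hold.

**(R1)** $S$ is the disjoint union of the graphs of finitely many $C^1$ curves $x_j:[s_j,t_j]\to\Omega$, where $0<s_j<t_j<T$ and all the times $s_j,t_j$ are distinct. Moreover,
$$\langle\mu,\psi\rangle=\sum_j\int_{s_j}^{t_j}\lambda_j(t)\,\psi(x_j(t),t)\,dt$$
with piecewise continuous functions $\lambda_j$ such that $\inf\lambda_j>0$.

**(R2)** $\nabla^2G$ is positive definite on $S$.

**(R3)** For every $t$, the family $(e(x))_{x\in S(t)}$ is linearly independent.

In this case $S(t)$ has at most $m$ points. By (2.5), $u$ is continuous and piecewise $C^1$.

## 3. An obstacle problem for the primitive of the control

### 3.1. Problem statement and basic estimates

Freezing $w$ and $F$ leads to the following notion. We call $(\beta,f,Y,\mu)$ an *obstacle system* if $\beta\in C^2(\bar Q)$, $f\in L^\infty(0,T;\mathbb R^m)$, $Y\in H^1(0,T;\mathbb R^m)$, $\mu\ge0$,
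$$G:=\beta-e\cdot Y\ge0,\qquad \operatorname{supp}\mu\subset S:=\{G=0\},\qquad Y''=f+e_*\mu,\tag{3.1}$$
and if $S\subset Q$ and $e\cdot v>1$ on $S$ for some $v\in C_c^\infty(0,T;\mathbb R^m)$. Definition 1 applies to such systems without change.

Our aim is to approximate obstacle systems by regular ones. The end values $Y(0)$ and $Y(T)$ are kept fixed throughout.

The first lemma extends the Lipschitz regularity known for finitely many first-order constraints [13, 11]. Its proof is local in time and uses no derivative of $\beta$ other than a bounded $\beta_{tt}$.

**Lemma 2.** *In an obstacle system, $\mu=\mu_t\,dt$ with $\mu_t(\Omega)\le\Lambda$ a.e. The constant $\Lambda$ depends only on bounds for $e$, $v$, $f$ and $\beta_{tt}$. In particular, $Y\in W^{2,\infty}$.*

*Proof.* Disintegrate $\mu$ into its time marginal $\rho$ and probability measures $\hat\mu_t$ on $S(t)$. The vector $r(t)=\int e\,d\hat\mu_t$ satisfies $|r(t)|\ge1/\|v\|_\infty$.

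For $x\in S(t)$, the second time difference of $G(x,\cdot)$ at $t$ is nonnegative. Integration against $\hat\mu_t$ gives
$$r(t)\cdot\big(Y(t+\delta)-2Y(t)+Y(t-\delta)\big)\le\|\beta_{tt}\|_\infty\delta^2.$$
With $B_\tau=[t-\tau,t+\tau]$, equation (3.1) turns this into
$$\int_0^\delta r(t)\cdot\int_{B_\tau}r\,d\rho\,d\tau\le C\delta^2.$$
By the Lebesgue–Besicovitch theorem, for $\rho$-a.e. $t$ and small $\tau$ the integrand is at least $\frac12|r(t)|^2\rho(B_\tau)$. Hence $\rho(B_{\delta/2})\le\Lambda\delta$ for small $\delta$. Since this holds $\rho$-a.e., we have $\rho\le\Lambda\,dt$. ∎

Put $E_f(Z)=\int_0^T(\frac12|Z'|^2+f\cdot Z)\,dt$. If $Z$ has the end values of $Y$, then
$$E_f(Z)-E_f(Y)=\tfrac12\|Z'-Y'\|^2-\langle\mu,e\cdot(Z-Y)\rangle.\tag{3.2}$$
Thus $Y$ is the unique minimizer of $E_f$ subject to $e\cdot Z\le\beta$. The multiplier $\mu$ need not be unique.

**Lemma 3.** *Let $(\beta,f,Y,\mu)$ be an obstacle system, $\beta_k\to\beta$ in $C^2$, and $f_k\rightharpoonup^*f$ in $L^\infty$. For large $k$ there are obstacle systems $(\beta_k,f_k,Y_k,\mu_k)$ with the same $v$, and $Y_k\to Y$ in $C^1$. The $\mu_k$ are bounded, and their weak\* cluster points are multipliers for $(\beta,f)$.*

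*Proof.* For every small $\varepsilon>0$, the curve $Y-\varepsilon v$ is strictly feasible for $\beta$, hence for $\beta_k$ if $k$ is large. So the minimizers $Y_k$ exist, have multipliers, and satisfy $\limsup E_{f_k}(Y_k)\le E_f(Y)$. By lower semicontinuity and uniqueness, $Y_k\to Y$ weakly in $H^1$ and uniformly.

Consequently, $S_k\subset Q\cap\{e\cdot v>1\}$ for large $k$. Lemma 2 bounds $\mu_k$ and $Y_k''$, and we can pass to the limit in (3.1). ∎

We need two more tools. The first is a form of Caffarelli's nondegeneracy lemma. Let $N\ge0$ be continuous on $[t-\delta,t+\delta]$, with $N''\ge c>0$ on $\{N>0\}$. Then $N$ is convex, and
$$\max N<c\delta^2/2\quad\Longrightarrow\quad N(t)=0.\tag{3.3}$$
Indeed, if $N(t)>0$, then $N$ grows by at least $c\delta^2/2$ in a direction in which it does not decrease at $t$.

The second is the transversality theorem [15, Ch. 3]. Let $\Phi(\pi,\xi)$ be smooth, with $\pi$ in a finite-dimensional space and $\xi$ in a manifold. If $\partial_\pi\Phi$ is everywhere onto, then zero is a regular value of $\Phi(\pi,\cdot)$ for a.e. $\pi$. Below, $\pi$ is a polynomial in $(x,t)$ of a fixed large degree, and surjectivity follows from Hermite interpolation.

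### 3.2. Selection of the multiplier

The term $F$ depends on $\mu$ itself and not only on $e_*\mu$. To return to (P) later, we must therefore approximate a prescribed multiplier.

**Lemma 4.** *Let $(\beta,f,Y,\mu)$ be an obstacle system and let $\psi_1,\dots,\psi_\ell\in C^\infty(\bar Q)$ be nonnegative. For small $\varepsilon>0$ there are obstacle systems $(\beta_\varepsilon,f,Y_\varepsilon,\mu_\varepsilon)$ with a unique multiplier such that $\beta_\varepsilon\to\beta$ in $C^2$ and $\langle\mu_\varepsilon,\psi_i\rangle\to\langle\mu,\psi_i\rangle$. Moreover, $\langle\mu_\varepsilon,\psi_i\rangle>0$ whenever $\psi_i\not\equiv0$ on $S$.*

*Proof.* We may assume $S\ne\emptyset$. Write $\psi=(\psi_1,\dots,\psi_\ell)$.

*Step 1: Independence at almost all times.* For smooth $\hat\beta$ and $c\in\mathbb R^\ell$, let $\Theta_c$ be the set of times $t$ with the following property. There are $Z\in\mathbb R^m$ and at most $m+1$ distinct points $x_j\in\Omega$ such that the $e(x_j)$ are linearly dependent, and $\hat\beta+c\cdot\psi-e\cdot Z$ vanishes together with its spatial gradient at all $(x_j,t)$. We claim that, for a $C^2$-dense set of $\hat\beta$, every $\Theta_c$ is a null set.

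Let $\hat\beta$ be a given smooth function plus a polynomial $\pi$. For distinct times $t_0,\dots,t_\ell$, consider
$$\Phi\big(\pi;c,(Z_i),(x_{ij})\big)=\big((\hat\beta+c\cdot\psi)(x_{ij},t_i)-e(x_{ij})\cdot Z_i\big)_{i,j},$$
with a fixed number, at most $m+1$, of distinct points $x_{ij}$ for each $i$. The set of $(\pi,t_0,\dots,t_\ell)$ for which zero is a critical value is $\sigma$-compact. By transversality and Fubini's theorem, for a.e. $\pi$ zero is a regular value for a.e. $(t_0,\dots,t_\ell)$ and all choices of the numbers of points. Fix such a $\pi$.

Suppose that all $t_i$ lie in $\Theta_c$. The $\ell+1$ dependence relations give independent covectors that annihilate the derivatives of $\Phi$ in all $Z_i$ and $x_{ij}$. A nontrivial combination of them also annihilates the derivative in $c\in\mathbb R^\ell$, so zero is a critical value. Thus $\Theta_c^{\ell+1}$ is null, and so is the $\sigma$-compact set $\Theta_c$.

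*Step 2: Choice of $c$.* Let $\vartheta$ be a probability measure with support $S$, and let $C_1=\sqrt T\|e\|_\infty$. Choose $\kappa>0$ such that $2C_1\sqrt\kappa<\langle\vartheta,\psi_i\rangle$ whenever the right-hand side is positive. Take $\hat\beta$ as in Step 1 with $\|\hat\beta-\beta\|_{C^2}\le\varepsilon^3$, and minimize
$$E_f(Z)+c\cdot\langle\mu+\varepsilon\vartheta,\psi\rangle+\tfrac\kappa2|c|^2\quad\text{subject to}\quad e\cdot Z\le\hat\beta+c\cdot\psi.$$
Feasible pairs satisfy $c\cdot\psi\ge e\cdot(Z-Y)-\varepsilon^3$ on $S$, and $(Y-\varepsilon^3v,0)$ is feasible. By (3.2), a minimizer exists and satisfies
$$\tfrac12\|Z'-Y'\|^2-C_1\varepsilon\|Z'-Y'\|+\tfrac\kappa2|c|^2\le C\varepsilon^3.$$
Hence $\kappa|c|\le2C_1\sqrt\kappa\,\varepsilon$ for small $\varepsilon$.

Put $\beta_\varepsilon=\hat\beta+c\cdot\psi$. The Slater condition holds, so the minimizer has a multiplier $\mu_\varepsilon$. By Lemma 3 we obtain an obstacle system. Stationarity in $c$ reads
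$$\langle\mu_\varepsilon,\psi\rangle=\langle\mu+\varepsilon\vartheta,\psi\rangle+\kappa c,$$
which gives the asserted convergence and positivity.

Finally, by Step 1, the vectors $e(x)$, $x\in S_\varepsilon(t)$, are independent for a.e. $t$. So Lemma 2 and (3.1) determine the multiplier uniquely. ∎

### 3.3. Reduction to at most $m$ active points

We call a time $t$ *good* if $(e(x))_{x\in S(t)}$ is linearly independent and $\nabla^2G(x,t)$ is positive definite for all $x\in S(t)$. This includes the case $S(t)=\emptyset$.

**Lemma 5.** *Let $(\beta,f,Y,\mu)$ be an obstacle system with continuous $f$, and let $\varepsilon>0$. There are smooth data within $\varepsilon$ of $(\beta,f)$ in $C^2\times C$ for which all times are good.*

*Proof.* By Lemmas 2 and 3, we may assume that the same $v$ and $\Lambda>0$ serve for all data within $\varepsilon$ of $(\beta,f)$ in $C^2\times L^\infty$. Fix $0<\eta<1/\|v\|_\infty$ with $16m\Lambda\eta<\varepsilon$.

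Call $t$ *$p$-thin* if there is a $p$-dimensional subspace $V\subset\mathbb R^m$ with $\operatorname{dist}(e(x),V)<\eta$ for all $x\in S(t)$. Being good and being $p$-thin are open conditions in $(t,\beta,Y)\in[0,T]\times C^2\times C$. Every time is $m$-thin. A $0$-thin time has $S(t)=\emptyset$ and is therefore good. So it suffices to prove the following claim for $p=m,\dots,1$ and then to smooth the data.

*Claim. If $f$ is continuous and every time is good or $p$-thin, then we can make every time good or $(p-1)$-thin. This takes an arbitrarily small change of $\beta$ and a continuous change of $f$ of size at most $8\Lambda\eta$.*

We first work on one open interval $I$ with $\bar I\subset(0,T)$. We assume that $|Pe|<\eta$ on $S\cap(\Omega\times\bar I)$, where $P$ is the orthogonal projection onto $V^\perp$ and $\dim V=p$. Let $I'\subset I$ be a compact interval of positive length.

Let $W_k$ be mollifications of $PY$. We have $|PY''-Pf|\le\Lambda\eta$ near $\bar I$, and $f$ is continuous. Therefore
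$$|W_k''-Pf|\le2\Lambda\eta\quad\text{on }I\text{ for large }k.\tag{3.4}$$

*Step 1: Choice of the obstacle.* For smooth $\beta_k$ and $\alpha,\alpha'\in V$, put $\Psi=\beta_k-e\cdot(W_k+\alpha)$. For $t\in I$ and distinct points $x_j\in\Omega$, consider the equations
$$\Psi=0,\qquad\nabla\Psi=0,\qquad\partial_t\beta_k-e\cdot(W_k'+\alpha')=0\quad\text{at all }(x_j,t).\tag{3.5}$$
With $p+1$ points, these are $(p+1)(n+2)$ equations in $1+2p+(p+1)n$ unknowns.

With $p$ points, we add an unknown unit vector $\xi\in\mathbb R^n$ and the equations
$$\nabla^2\Psi(x_1,t)\xi=0,\qquad\partial_\xi^3\Psi(x_1,t)=0.\tag{3.6}$$
This gives $p(n+2)+n+1$ equations in $2p+pn+n$ unknowns.

In both cases there is one more equation than there are unknowns. By transversality, we can choose smooth $\beta_k\to\beta$ in $C^2$ such that neither system has a solution.

*Step 2: Steering by an exact penalty.* Let $Y_k$ minimize
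$$E_f(Z)+4\Lambda\eta\int_I|PZ-W_k|\,dt\quad\text{subject to}\quad e\cdot Z\le\beta_k.$$
In the limit problem, the penalty vanishes at $Y$, so $Y$ is its unique minimizer. As in Lemma 3, $Y_k\to Y$ uniformly.

The optimality conditions give an obstacle system $(\beta_k,f+\phi_k,Y_k,\mu_k)$. The force $\phi_k$ vanishes outside $I$, takes values in $V^\perp$, and satisfies $|\phi_k|\le4\Lambda\eta$. At points of $I$ where $X:=PY_k-W_k\ne0$, it equals $4\Lambda\eta X/|X|$. On $I$ we have
$$X''=\phi_k+(Pf-W_k'')+\int Pe\,d\mu_{k,t}.$$
For large $k$, the last two terms together have size at most $3\Lambda\eta$, by (3.4) and $|Pe|<\eta$. Thus $|X|''\ge\Lambda\eta$ where $X\ne0$. Since $X\to0$ uniformly on $I$, (3.3) gives $X=0$ on $I'$ for large $k$.

*Step 3: The rank drops.* Let $t\in I'$. By Step 2, $\alpha=Y_k(t)-W_k(t)$ and $\alpha'=Y_k'(t)-W_k'(t)$ lie in $V$. Each point of $S_k$ is an interior minimum of the $C^1$ function $G_k$, so the points of $S_k(t)$ satisfy (3.5). At a degenerate spatial minimum, (3.6) holds as well for some $\xi$.

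By Step 1, $S_k(t)$ has at most $p$ points, and they are nondegenerate if there are exactly $p$. Hence either $t$ is good, or the vectors $e(x)$, $x\in S_k(t)$, span a space of dimension at most $p-1$.

Now replace $\phi_k$ by a continuous function supported in $I$ that has the same bound and is sufficiently close in $L^1$. By Lemma 3 and openness, every $t\in I'$ is still good or $(p-1)$-thin.

*Step 4: Covering.* The times that are not good form a compact set. Cover it by finitely many intervals $I_i$ as above, each with its own subspace. In a minimal subcover, no time lies in more than two intervals. Choose compact intervals $I_i'\subset I_i$ whose interiors still cover the set.

Apply Steps 1–3 to the $I_i$ one after another. Each application changes $f$ only on $I_i$, and it changes $(\beta,Y)$ as little as we like in $C^2\times C$. It therefore preserves the inequalities $|Pe|<\eta$ on the remaining intervals, the conclusions on the intervals already treated, and goodness outside the interiors of the $I_i'$. The total change of $f$ is at most $8\Lambda\eta$. This proves the claim. ∎

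### 3.4. Junction times

Let $t_0$ be good, with $S(t_0)=\{x_j:j\in A_0\}$. For $(t,Z)$ near $(t_0,Y(t_0))$, the function $\beta(\cdot,t)-e\cdot Z$ has a unique minimizer $\xi_j(t,Z)$ near $x_j$, and it is positive away from the $x_j$. Let $\gamma_j(t,Z)$ be the minimal value near $x_j$, and write $\mathbf e_j=e(\xi_j)$.

By the implicit function theorem, $\xi_j$ is $C^1$. Moreover, $\gamma_j$ is $C^2$ with $\partial_Z\gamma_j=-\mathbf e_j$. In these classes both depend continuously on $\beta\in C^2$, and they are smooth if $\beta$ is. We call this description a *chart*.

In a chart, $\mu_t=\sum_j\lambda_j\delta_{\xi_j}$, and the functions $g_j(t)=\gamma_j(t,Y(t))$ satisfy
$$g''=q-M\lambda,\qquad g\ge0,\quad\lambda\ge0,\quad g_j\lambda_j=0,\tag{3.7}$$
where
$$M_{ij}=\mathbf e_i\cdot\mathbf e_j,\qquad q_j=D^2\gamma_j[(1,Y'),(1,Y')]-\mathbf e_j\cdot f.$$
The matrix $M$ is positive definite and Lipschitz in $t$.

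For $A\subset A_0$, put $\lambda^A=M_{AA}^{-1}q_A$. This is a continuous function of $(t,Y,Y',f)$, and it is affine and onto as a function of $f$. On an interval with constant active index set $A=\{j:g_j=0\}$, we have $\lambda_A=\lambda^A$ and
$$Y''=f+\sum_{j\in A}\lambda_j^A(t,Y,Y',f)\,\mathbf e_j.\tag{3.8}$$

**Lemma 6.** *Fix a chart and $c>0$. There are $\delta_0,c'>0$ with the following property. Let $I$ be an interval in the chart, of length at most $\delta_0$, on which $\lambda_j=0$ for $j\notin A$ and $\lambda^A\ge c$ componentwise. Let $M_1$ be the value of $M_{AA}$ at a point of $I$. Then $N=(g_A\cdot M_1^{-1}g_A)^{1/2}$ satisfies $N''\ge c'$ on $I\cap\{N>0\}$. The constants are uniform for nearby $(\beta,Y)\in C^2\times C^1$ and bounded $f$.*

*Proof.* We have $g_A''=M_{AA}(\lambda^A-\lambda_A)$, $g_A\cdot\lambda_A=0$ and $g_A\ge0$. The multipliers are bounded by Lemma 2. Hence
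$$NN''\ge g_A\cdot M_1^{-1}g_A''\ge(c-C\delta_0)|g_A|.\qquad∎$$

Together with (3.3), this gives the following *persistence property*. Suppose that the active index set is $A$ and $\lambda^A\ge c$ on an open interval. Then, on any compact subinterval, the active index set remains $A$ under perturbations that change $(\beta,Y)$ sufficiently little, keep $f$ bounded, and keep $\lambda^A\ge c/2$.

For one constraint and an ordinary differential equation, the stability of arcs asserted next is due to Bonnans and Hermant [2].

**Lemma 7.** *Let $(\beta,f,Y,\mu)$ be regular, with $f$ piecewise continuous and continuous at all $s_j,t_j$. Let $(\beta_k,f_k,Y_k,\mu_k)$ be obstacle systems with continuous $f_k$, $\beta_k\to\beta$ in $C^2$ and $Y_k\to Y$ in $C^1$. Assume that, whenever $\tau_k\to\tau$, the distance of $f_k(\tau_k)$ from the segment $[f(\tau-),f(\tau+)]$ tends to zero. Then these systems are regular for large $k$.*

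*Proof.* All times are good for large $k$, so it suffices to check (R1) near each $t_0$. Let $A=A_0$. If no curve begins or ends at $t_0$, then $\lambda^A(t_0\pm)>0$. Since $\lambda^A$ is affine in $f$, we have $\lambda_k^A\ge c>0$ near $t_0$ for large $k$. Persistence applies.

Now let the curve with index 1 end at $t_0$. The case of a beginning curve is symmetric. Put $B=A\setminus\{1\}$. On a short interval $[s,s']$ around $t_0$, both $\lambda_k^A$ and $\lambda_k^B$ are uniformly positive for large $k$. So is
$$\alpha_k:=q_1-M_{1B}\lambda^B=(M_{11}-M_{1B}M_{BB}^{-1}M_{B1})\,\lambda_1^A,$$
where all quantities belong to the $k$-th system. By persistence, $g_k(s)=0$ and $g_{k,B}(s')=0$.

For $\tau\in(s,s')$, define $\hat g_B=0$, $\hat g_1=0$ on $[s,\tau]$, and
$$\hat g_1(t)=\int_\tau^t(t-r)\alpha_k(r)\,dr\quad\text{for }t\ge\tau.$$
Let $\hat\lambda=\lambda_k^A$ before $\tau$ and $\hat\lambda=(0,\lambda_k^B)$ after $\tau$. This pair solves (3.7) with the coefficients of the $k$-th system. In the limit $k\to\infty$, the choice $\tau=t_0$ reproduces $g$. Hence there are $\tau=\tau_k\to t_0$ with $\hat g_1(s')=g_{k,1}(s')$.

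The difference $X=g_k-\hat g$ vanishes at $s$ and $s'$, and
$$X\cdot M^{-1}X''=g_k\cdot\hat\lambda+\hat g\cdot\lambda_k\ge0.$$
Integration by parts and Poincaré's inequality give $\int|X'|^2\le C(s'-s)\int|X'|^2$, with $C$ independent of $k$. If the interval was chosen short enough, then $X=0$. So exactly one curve ends in $[s,s']$, none begins, and the multipliers are as required. ∎

**Lemma 8.** *Let $\beta$ and $f$ be smooth, let all times be good, and let $\varepsilon>0$. Then there is a regular obstacle system with data within $\varepsilon$ of $(\beta,f)$ in $C^2\times C$.*

*Proof. Step 1: Nonvanishing of the $\lambda^A$.* For fixed $t$, the forces for which some $\lambda_j^A$ vanishes, with $j\in A\subset A_0$, form finitely many hyperplanes. Choose $c_t$ with $|c_t|<\varepsilon/4$ such that both $f(t)\pm c_t$ avoid them. This remains true for nearby $(t,Y,Y',f)$. By compactness, we obtain a step function $c(t)$ that works on each closed step.

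The forces $f+c(t)\operatorname{sign}\sin(kt)$ converge weakly\* to $f$, so their solutions converge to $Y$ in $C^1$. Fix a large $k$, and let $\mathcal T$ be the finite set of jumps of this force. Let $\mathcal X$ be the Banach space of piecewise $C^1$ functions with break points in $\mathcal T$. There is an open ball $\mathcal B\subset\mathcal X$ about this force, of radius less than $\varepsilon/4$, on which all times are good and
$$\lambda_j^A(t\pm)\ne0\quad\text{whenever }j\in A\text{ and all indices of }A\text{ are active at }t.\tag{3.9}$$

*Step 2: Finiteness.* Take a force in $\mathcal B$, a time $t_0$, and the chart at $t_0$. Then $g(t_0)=g'(t_0)=0$. Following Weiss, put
$$\omega(\theta)=\exp(-2\theta)\,g(t_0+\exp\theta).$$
As $\theta\to-\infty$, the functions $\omega,\omega',\omega''$ are bounded, and
$$\omega''+3\omega'+2\omega=q_0-M_0\lambda+O(\exp\theta),$$
where $q_0=q(t_0+)$ and $M_0=M(t_0)$. Also $\lambda\cdot\omega'=0$ a.e. In the inner product given by $M_0^{-1}$, we therefore have
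$$\frac d{d\theta}\Big(\tfrac12|\omega'|_0^2+|\omega|_0^2-\langle q_0,\omega\rangle_0\Big)=-3|\omega'|_0^2+O(\exp\theta).$$
Thus $\omega'$ is square integrable near $-\infty$. Being Lipschitz, it tends to zero.

Let $\omega(\theta_k)\to\bar\omega$ with $\theta_k\to-\infty$, and put $A=\{j:\bar\omega_j=0\}$. Averaging the equation over $[\theta_k,\theta_k+1]$ gives $2\bar\omega=q_0-M_0\bar\lambda$, where $\bar\lambda\ge0$ vanishes outside $A$. Hence $\bar\lambda_A=\lambda^A(t_0+)$, and $\bar\omega$ is determined by $A$. The set of cluster points is thus finite. It is also connected, so $\omega\to\bar\omega$.

Just after $t_0$, we therefore have $g_j>0$ for $j\notin A$ and $g_A=o((t-t_0)^2)$. By (3.9), $\lambda^A(t_0+)>0$. Lemma 6 and (3.3), with $\delta=(t-t_0)/2$, show that $g_A=0$ just after $t_0$. The same argument works before $t_0$.

By compactness, $[0,T]$ splits into finitely many intervals. In the interior of each, the active index set is constant and its multipliers have a positive lower bound. We write $A_\pm$ for the active index sets just after and just before a given time, and we call that time a *junction time* if $A_-\ne A_+$.

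*Step 3: A locally constant number of junctions.* Let $\mathfrak n$ denote the number of junction times outside $\mathcal T$. By persistence, near each junction time of a given force there is a junction time of every sufficiently close force. So $\mathfrak n$ is lower semicontinuous on $\mathcal B$.

By Baire's theorem, some set $\{\mathfrak n\le r\}$ has nonempty interior. Where $\mathfrak n$ attains its maximum over this interior, it is locally constant. From now on, $f$ denotes such a force and $Y$ its solution.

*Step 4: Each junction changes one index and lies outside $\mathcal T$.* Let $t_0$ be a junction time. Choose $s_-<t_0<s_+$ in the chart and inside the two adjacent intervals of Step 2, with $[s_-,s_+]\cap\mathcal T\subset\{t_0\}$. Put
$$\mathcal M_\pm=\{Z:\gamma_j(s_\pm,Z)=0\text{ for }j\in A_\pm\}.$$
For $p\in\mathcal M_-\times\mathcal M_+$ near $p_0=(Y(s_-),Y(s_+))$, let $Y_p$ minimize the energy on $[s_-,s_+]$ among feasible curves with end values $p$.

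Complete the $\gamma_j$ to smooth time-dependent coordinates, in which the feasible set is an orthant times a linear space. Cutting off the change of the end values in these coordinates gives feasible curves that tend to $Y$ in $H^1$ as $p\to p_0$. As in Lemma 3, $Y_p\to Y$ uniformly. Compactly supported variations in these coordinates yield (3.1) on $(s_-,s_+)$, and Lemma 2 gives convergence in $C^1$.

Fix a small $\delta>0$. For $p$ near $p_0$, the function $N$ of Lemma 6, formed with $Y_p$ and $A_-$, vanishes at $s_-$ and, by (3.3), at $s_-+\delta$. By convexity it vanishes in between. So both $Y_p$ and $Y$ solve (3.8) with $A_-$ on $[s_-,s_-+\delta]$. There they are close in $C^3$, and their multipliers are close in $C^1$.

Join the two curves on this interval by a cutoff in the above coordinates, and join their multipliers in the same way. Do likewise at $s_+$. Define a force $f_p$ by the differential equation in (3.1). We obtain an obstacle system on $[0,T]$ that has the junction times of $Y_p$ in $(s_-,s_+)$ and those of $Y$ outside. Moreover, $f_p\to f$ in $\mathcal X$.

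Since $\mathfrak n(f_p)=\mathfrak n(f)$ and $A_-\ne A_+$, the curve $Y_p$ has exactly one junction time $t_p$. It tends to $t_0$ by persistence, and it equals $t_0$ if $t_0\in\mathcal T$. With $A=A_-\cup A_+$, the point $(t_p,Y_p(t_p),Y_p'(t_p))$ lies in the manifold
$$\{(t,Z,Z'):\ \gamma_j=0,\ \ \partial_t\gamma_j-\mathbf e_j\cdot Z'=0\ \text{ for }j\in A\}.$$
This manifold has dimension $2(m-|A|)+1$, and its slice $t=t_0$ has dimension $2(m-|A|)$.

Solving (3.8) backward with $A_-$ and forward with $A_+$ recovers $p$ as a locally Lipschitz function of this point. But $p$ fills an open subset of a manifold of dimension
$$2m-|A_-|-|A_+|=2(m-|A|)+|A_-\triangle A_+|.$$
Lipschitz maps do not increase Hausdorff dimension. Hence $|A_-\triangle A_+|=1$ and $t_0\notin\mathcal T$.

*Step 5: Conclusion.* Now $S$ consists of curves as in (R1) and finitely many isolated points. Remove these points by adding small nonnegative bumps to $\beta$. This changes neither $Y$ nor $\mu$, and the resulting system is regular.

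Finally, replace $f$ by its linear interpolation across short intervals around the points of $\mathcal T$. By Lemmas 3 and 7, the system remains regular if these intervals are short enough. Its data are within $\varepsilon$ of the original ones. ∎

**Theorem 1.** *Let $(\beta,f,Y,\mu)$ be an obstacle system with continuous $f$. Then there are regular obstacle systems with $(\beta_k,f_k,Y_k)\to(\beta,f,Y)$ in $C^2\times C\times C^1$ and $\mu_k\rightharpoonup^*\mu$, such that*
$$\text{every point of }S\text{ is a limit of points of }S_k.\tag{3.10}$$

*Proof.* Choose nonnegative smooth functions $\psi_1=1,\psi_2,\dots$ that span a dense subspace of $C(\bar Q)$. We also require that, for each point of $\bar Q$, the sequence contains functions of arbitrarily small support that are positive at this point.

For each $k$, apply Lemma 4 to $\psi_1,\dots,\psi_k$. This gives a system with a unique multiplier, for which the errors in $\beta$ and in the $k$ moments are less than $1/k$. Those moments with $\psi_i\not\equiv0$ on $S$ are positive.

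Then apply Lemmas 5 and 8 with perturbations smaller than $1/k$. By Lemma 3 and the uniqueness of the multiplier, the strict inequalities for the moments persist if these perturbations are small enough. The resulting sequence has the asserted properties, and $Y_k\to Y$ in $C^1$ by Lemma 3. ∎

## 4. Generic structure of the solutions

Assumptions (A.1)–(A.3) are in force throughout this section.

### 4.1. Approximation of stationary triples

**Theorem 2.** *The regular triples form an open and dense subset of the set of all stationary triples. The approximating sequences can be chosen to satisfy* (3.10).

*Proof.* Let $(D,u,\mu)$ be stationary. By Lemma 1 there is $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$ and $\chi=1$ on a neighborhood $\mathcal N$ of $S$. With a constant $R>\max|e\cdot Y|$, put
$$\beta=\chi(b-w)+(1-\chi)R,\qquad f=a'+F.\tag{4.1}$$
By (2.5), the relations (3.1) hold, with the same active set. The function $f$ is bounded, and so is $\beta_{tt}$ by (2.2). Lemma 2 shows that $u$ is Lipschitz and that $\mu$ charges no time slice. Hence $\beta\in C^2$ and $f$ is continuous, so that $(\beta,f,Y,\mu)$ is an obstacle system.

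*Openness.* Let stationary triples converge to a regular one. By (2.5) and (2.6), $u_k\to u$ and $F_k\to F$ uniformly. For large $k$ we have $S_k\subset\mathcal N$, so we can use the same $\chi$ and $R$ in (4.1). By (2.2), the associated obstacle systems converge in $C^2\times C\times C^1$. Lemma 7 shows that they are regular for large $k$.

*Density.* Take the systems of Theorem 1. Put $u_k=Y_k'$, and let $w_k$ and $F_k$ belong to $(u_k,\mu_k)$. Define new data by
$$b_k=b+\chi\,(\beta_k-\beta+w_k-w),\qquad a_k'=f_k-F_k,\qquad a_k(T)=u_k(T).$$
By (2.2), (2.6) and $u(T)=a(T)$, we have $D_k\to D$ in $C^1\times C^2$.

On $\mathcal N$ we have $b_k-y_{u_k}=\beta_k-e\cdot Y_k$. Outside $\mathcal N$, both functions are positive for large $k$. Equation (2.5) holds by construction. Thus $(D_k,u_k,\mu_k)$ is a regular stationary triple. ∎

### 4.2. Second-order sufficient conditions and stability

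Let $\mathcal L(u,\mu)=J_a(u)+\langle\mu,y_u-b\rangle$, and let $\mathcal L''$ be its second derivative in $u$, which does not depend on $D$. For (P), the second-order sufficient condition of [8, Theorem 5] reads
$$\mathcal L''(u,\mu)h^2>0\quad\text{for all }h\in\mathcal C\setminus\{0\},\tag{SSC}$$
where
$$\mathcal C=\{h\in U:\ z_h\le0\text{ on }S,\ \langle\mu,z_h\rangle=0\}.$$
For a regular triple, $\operatorname{supp}\mu=S$, so $\mathcal C=\{h:z_h=0\text{ on }S\}$.

The state depends on $u$ only through the compact map $u\mapsto Y$. Therefore, if $u_k\to u$, $\mu_k\rightharpoonup^*\mu$, $\|h_k\|=1$ and $h_k\rightharpoonup h$, then
$$\mathcal L''(u_k,\mu_k)h_k^2\to1-\|h\|^2+\mathcal L''(u,\mu)h^2.\tag{4.2}$$
Under (SSC), this limit is positive whenever $h\in\mathcal C$, including $h=0$.

Consider two stationary triples $(D_1,u_1,\mu_1)$ and $(D_2,u_2,\mu_2)$, and write $u_2-u_1=\rho h$ with $\|h\|=1$. Adding the Taylor expansions of their Lagrangians gives
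$$\rho^2\mathcal A+\langle\mu_1,G_2\rangle+\langle\mu_2,G_1\rangle=(a_2-a_1,u_2-u_1)+\langle\mu_1-\mu_2,b_2-b_1\rangle.\tag{4.3}$$
Here $\mathcal A=\frac12[\mathcal L''(\tilde u_1,\mu_1)+\mathcal L''(\tilde u_2,\mu_2)]h^2$, with intermediate points $\tilde u_i$.

The next lemma uses the contradiction argument of [6, 8].

**Lemma 9.** *Let the stationary triple $(D,u,\mu)$ satisfy* (SSC).

(i) *The control $u$ is a strict local solution in $U$.*

(ii) *If stationary triples $(D,u_k,\mu_k)$ with the same data converge to it, then $u_k=u$ for large $k$.*

(iii) *If regular triples converge to it and* (3.10) *holds, then they satisfy* (SSC) *for large $k$.*

*Proof.* Suppose that (i) or (ii) fails along a sequence $u_k=u+\rho_kh_k$, with $\rho_k\downarrow0$, $\|h_k\|=1$ and $h_k\rightharpoonup h$. In case (i) we use
$$0\ge J_a(u_k)-J_a(u)=\tfrac12\rho_k^2\mathcal L''(\tilde u_k,\mu)h_k^2+\langle\mu,G_k\rangle.$$
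In case (ii) we use (4.3), whose right-hand side is zero.

In both cases, the limit in (4.2) is nonpositive and $\langle\mu,G_k\rangle=O(\rho_k^2)$. On $S$ we have $0\le G_k/\rho_k\to-z_h$ uniformly. Hence $h\in\mathcal C$, a contradiction.

If (iii) fails, there are unit vectors $h_k\rightharpoonup h$ whose linearized states vanish on $S_k$ and for which $\mathcal L''(u_k,\mu_k)h_k^2\le0$. By (3.10), $z_h=0$ on $S$. Again (4.2) gives a contradiction. ∎

**Theorem 3.** *Let $(D,u,\mu)$ be regular and satisfy* (SSC). *Then $\mu$ is the only multiplier of $u$. There are neighborhoods $\mathcal V$ of $D$ and $\mathcal W$ of $(u,\mu)$ such that all data in $\mathcal V$ have exactly one stationary pair in $\mathcal W$. The corresponding triples are regular and satisfy* (SSC). *Any two of them obey*
$$\|u_1-u_2\|+\|\mu_1-\mu_2\|_{C^1(\bar Q)^*}\le C\big(\|a_1-a_2\|+\|b_1-b_2\|_{C^1(\bar Q)}\big).\tag{4.4}$$

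*Proof.* All nearby stationary triples are regular by Theorem 2. They satisfy (SSC) by Lemma 9(iii), since (3.10) follows from $S=\operatorname{supp}\mu$ and weak\* convergence.

*Step 1: A right inverse.* Extend each $x_j$, as a curve of nondegenerate local minimizers of $G(\cdot,t)$, to a slightly larger interval $I_j\subset(0,T)$. We do this so that, for each $t$, the vectors $e(x_j(t))$ with $t\in I_j$ remain independent. Let $I_j'$ be a compact neighborhood of $[s_j,t_j]$ in the interior of $I_j$.

Local dual bases and a partition of unity give $C^1$ functions $v_j$, supported in $I_j$, with $e(x_i(t))\cdot v_j(t)=\delta_{ij}$ for $t\in I_i'$. For $\psi\in C^1(\bar Q)$, the Volterra equation
$$H(t)=\sum_jv_j(t)\,(\psi-\zeta_H)(x_j(t),t)$$
has a unique continuous solution, with $H(0)=0$ and $\|H\|_\infty\le C\|\psi\|_\infty$. By the interior estimate for $\zeta_H$, the function $h=H'$ satisfies
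$$\|h\|\le C\|\psi\|_{C^1},\qquad z_h(x_j(t),t)=\psi(x_j(t),t)\quad\text{for }t\in I_j'.\tag{4.5}$$
Every multiplier of $u$ takes the value $-J_a'(u)h$ on $\psi$. So the multiplier is unique.

For nearby triples, the extended curves are $C^1$-close to the $x_j$, and their active parts lie over the $I_j'$. Hence (4.5) holds for them with a uniform constant.

*Step 2: Estimate of the multipliers.* Take two nearby triples. Put $\rho=\|u_1-u_2\|$ and $\varepsilon=\|a_1-a_2\|+\|b_1-b_2\|_{C^1}$. Near $S$ we have $|\nabla(G_1-G_2)|\le C(\rho+\varepsilon)$. By (R2), their extended curves differ by at most $C(\rho+\varepsilon)$.

Choose $h$ by (4.5) for the first triple, and let $z_h^1,z_h^2$ be its linearized states at $u_1,u_2$. By (2.4),
$$\langle\mu_2-\mu_1,\psi\rangle=\big(J_{a_1}'(u_1)-J_{a_2}'(u_2)\big)h+\langle\mu_2,z_h^1-z_h^2\rangle+\langle\mu_2,\psi-z_h^1\rangle.$$
The first two terms are bounded by $C(\rho+\varepsilon)\|\psi\|_{C^1}$. So is the third, because $\psi-z_h^1$ vanishes on the curves of the first triple and its spatial gradient near $S$ is bounded by $C\|\psi\|_{C^1}$. Thus
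$$\|\mu_1-\mu_2\|_{C^1(\bar Q)^*}\le C(\rho+\varepsilon).\tag{4.6}$$

*Step 3: Estimate of the controls.* Suppose that $\rho\le C\varepsilon$ fails in every neighborhood, for every $C$. Then there are pairs of triples converging to $(D,u,\mu)$ with $\rho_k>0$ and $\varepsilon_k=o(\rho_k)$. Let $h$ be a weak limit of the normalized differences of the controls.

By (4.6), the right-hand side of (4.3) is $o(\rho_k^2)$. Hence the limit in (4.2) is nonpositive, and
$$\langle\mu_{1,k},|G_{2,k}-G_{1,k}|\rangle=\langle\mu_{1,k},G_{2,k}\rangle=O(\rho_k^2).$$
Since $(G_{2,k}-G_{1,k})/\rho_k\to-z_h$ uniformly, we get $\langle\mu,|z_h|\rangle=0$. So $h\in\mathcal C$, a contradiction. This proves (4.4) and local uniqueness.

*Step 4: Existence.* By Lemma 9(i), $u$ is the unique solution of (P) in some closed ball about $u$. Let $D_k\to D$. With $h_0$ from Lemma 1, the controls $u+\delta_kh_0$ are feasible for $D_k$ for suitable $\delta_k\downarrow0$. Hence the perturbed problems have minimizers $u_k$ in this ball, and $\limsup J_{a_k}(u_k)\le J_a(u)$.

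Every weak cluster point is therefore $u$. The values converge, so the convergence is strong. For large $k$, the $u_k$ are local solutions and have multipliers $\mu_k$. Testing (2.4) with $h_0$ bounds these multipliers. By Step 1, they converge weakly\* to $\mu$. ∎

### 4.3. Generic data

**Theorem 4.** *Let* (A.1) *and* (A.2) *hold, and let $\mathcal D$ be the set of data defined in* (A.3).

(i) *There is a dense $G_\delta$ set $\mathcal D_0\subset\mathcal D$ such that every stationary triple with $D\in\mathcal D_0$ that satisfies* (SSC) *is regular.*

(ii) *If $d$ is affine and $L$ is convex in $y$, then the data for which the optimal control belongs to a regular triple form an open and dense subset of $\mathcal D$.*

*In both cases, the conclusions of Theorem 3 hold for these triples.*

*Proof.* (i) Let $(\mathcal W_i)$ be a countable base for the topology of the pairs $(u,\mu)$. Let $\mathcal O_i$ be the set of data that have a regular triple satisfying (SSC) with $(u,\mu)\in\mathcal W_i$. By Theorem 3, $\mathcal O_i$ is open, so its boundary is nowhere dense. By Baire's theorem,
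$$\mathcal D_0=\mathcal D\setminus\bigcup_i\partial\mathcal O_i$$
is a dense $G_\delta$ set.

Let $D\in\mathcal D_0$, let $(D,u,\mu)$ be stationary and satisfy (SSC), and let $(u,\mu)\in\mathcal W_i$. By Theorem 2 and Lemma 9(iii), $D$ lies in the closure of $\mathcal O_i$. Since it is not a boundary point, $D\in\mathcal O_i$.

Thus there are regular triples $(D,u_k,\mu_k)$ with the *same* data that satisfy (SSC) and converge to $(D,u,\mu)$. By Lemma 9(ii), $u_k=u$ for large $k$. By uniqueness of the multiplier, $\mu_k=\mu$. So the triple is regular.

(ii) By (A.3) and the comparison principle, $u=a$ is feasible. The problem is strongly convex and has a unique solution, which is stationary by Lemma 1. Every stationary control is this solution. Condition (SSC) holds because $\mathcal L''h^2\ge\|h\|^2$. Density now follows from Theorem 2 and openness from Theorem 3. ∎

**Remark 1.** The set in (ii) is open, so it contains a dense set of polynomial data. No genericity of the profiles is required. In particular, they may be linearly dependent or constant on open sets.

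### 4.4. Examples

Let $d=0$, $y_0=0$ and $\sigma>0$. Take nonnegative profiles $e_i$ with disjoint supports, such that $e_i=1$ near a point $x_i$. Let $\theta\in C_c^\infty(0,T)$ be nonnegative and nonzero. Put $u^\circ=(\theta,\dots,\theta)$, let $y^\circ$ be its state, and define $O=\{e\cdot u^\circ>0\}$. Finally, put
$$\varphi=-\theta\sum_i\frac{e_i}{\|e_i\|_{L^2(\Omega)}^2},\qquad y_d=y^\circ+\varphi_t+\Delta\varphi,\qquad L=\tfrac12(y-y_d)^2.$$
Integration by parts shows that $J_0'(u^\circ)=0$. In both examples, $G_0\ge0$ is smooth and equals $R(1+t)$ outside a compact subset of $O$, with a constant $R>0$.

**Example 1** (Arbitrary active sets). Let $S_0\subset O$ be any compact set, and choose $G_0$ with zero set $S_0$. Put $a=0$ and $b=y^\circ+\varepsilon G_0$. Then
$$b_t-\Delta b=e\cdot u^\circ+\varepsilon(\partial_t-\Delta)G_0>0$$
for small $\varepsilon>0$, and (A.3) holds. The optimal control is $u^\circ$ and its active set is $S_0$. If we add to $y_d$ a continuous function $\varrho\ge0$ supported in $S_0$, then $u^\circ$ remains optimal, with multiplier $\varrho\,dx\,dt$. So the exceptional data cannot be dropped from Theorem 4.

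**Example 2** (The bound $m$ is attained on an open set). Choose intervals $[s_i,t_i]\subset\{\theta>0\}$ with distinct end points and a common interior point. Let $g_i\ge0$ have compact support in $(0,T)$, equal $\frac12\operatorname{dist}(t,[s_i,t_i])^2$ near $[s_i,t_i]$, and be smooth elsewhere. Put
$$u=u^\circ-\varepsilon g',\qquad\mu=\varepsilon\sum_i\delta_{x_i}\,\mathbf 1_{[s_i,t_i]}\,dt,$$
and define $a$ by (2.5). Since $g_i''+\mathbf 1_{[s_i,t_i]}$ is continuous, we have $a=\varepsilon a_1$ with $a_1\in C^1$ independent of $\varepsilon$.

Choose $G_0$ equal to $|x-x_i|^2$ near the segment $\{x_i\}\times[s_i,t_i]$, such that $G_0+e\cdot g>0$ off these segments and $R>\|\Delta e\cdot g+e\cdot a_1\|_\infty$. The function
$$b=y_u+\varepsilon(G_0+e\cdot g)=w+e\cdot\int_0^tu^\circ+\varepsilon G_0$$
belongs to $C^2(\bar Q)$. For small $\varepsilon>0$,
$$b_t-\Delta b-e\cdot a=e\cdot u^\circ+\varepsilon\big[(\partial_t-\Delta)G_0-\Delta e\cdot g-e\cdot a_1\big]>0.$$
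Thus $(D,u,\mu)$ is a regular triple with $m$ simultaneously active points. By Theorem 3 and the persistence property, the optimal states for all nearby data also have $m$ simultaneously active points.
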